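# A Short Finiteness Proof for the Criss-Cross Method with Active-First s-Monotone Rules on Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the criss-cross method is finite on linear complementarity problems with sufficient matrices under every symmetric **s**-monotone index selection rule, provided that an exchange pivot updates **s** for its active index before its passive one. As in the original proof of Csizmadia, Illés and Nagy, **s**-monotonicity is understood as a condition on two consecutive moves of an index. Our proof rests on one lemma that mentions no selection rule. It also gives the Existentially Polynomial (EP) form of the algorithm for arbitrary rational data.

The proviso cannot be dropped. The original paper uses both update orders and states its finiteness theorem for the passive-first one. With that order the last-in-first-out rule can cycle on a problem of order three, although the minimal index and most-often-selected-variable rules remain finite.

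Mathematics Subject Classification: **90C33, 90C49.**

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $\mathbf u,\mathbf v\in\mathbb R^n$ with

$$-M\mathbf u+\mathbf v=\mathbf q,\qquad \mathbf u\circ\mathbf v=\mathbf 0,\qquad \mathbf u,\mathbf v\ge\mathbf 0, \tag{1}$$

where $\circ$ is the componentwise product.

The finite criss-cross method goes back to Chang [3], Terlaky [15] and Wang [16]. With the minimal index rule it is finite for the sufficient matrices of Cottle, Pang and Venkateswaran [4], as shown by Fukuda and Terlaky [10] and by den Hertog, Roos and Terlaky [11]. Fukuda, Namiki and Tamura [9] put this result in the EP form of Cameron and Edmonds [2]: their algorithm accepts any rational matrix and may stop with a certificate that the matrix is not sufficient.

Zhang [17] studied the last-in-first-out (LIFO) and most-often-selected-variable (MOSV) rules for the criss-cross method of linear programming. They were carried over to quadratic programming in [1] and to sufficient LCPs in [6]. The **s**-monotone rules include all three rules; see [7, 5] for linear programming. The main theorem of Csizmadia, Illés and Nagy [8, Theorem 3] asserts that the criss-cross method is finite for sufficient LCPs under every symmetric **s**-monotone rule. Its proof compares six types of tableaux in four lemmas. It also uses a minimal cycling example, the orthogonality theorem, and the invariance of sufficiency under principal pivots.

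This paper replaces that analysis by a single statement:

> If $M$ is sufficient, then between two consecutive moves of an index, some index moves that was itself a candidate at one of those two moves.

An **s**-monotone rule violates this statement in every infinite run, so finiteness follows at once. The proof uses only the definition of sufficiency.

One correction to [8] is unavoidable. An exchange pivot selects an *active* index and then a *passive* one, and **s** is updated for both. Figure 2 of [8], to which Theorem 3 there refers, updates the passive index first. Figure 9, the final EP algorithm of [8], updates the active index first. **For the passive-first order the theorem is false** (Example 4.1). We prove it for the active-first order, for all sufficient matrices, all symmetric **s**-monotone rules (Definition 3.1) and all ways of breaking ties. For the passive-first order we prove finiteness under the property that the argument of [8] relies on (Proposition 4.1). References to [8] are to the version of February 24, 2013. We make no claim about the update order in other papers.

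The three one-line computations in our main lemma are not new. Comparing two primal vectors, two dual vectors, or one of each is the method used for the minimal index rule in [9, 10]. For $P$-matrices the lemma is close to the outmap condition of Szabó and Welzl [14] in the cube model of Stickney and Watson [13]; compare also Rohn's short proof [12] for Murty's method. What we add is to treat the *middle* of an exchange pivot as a vertex of the cube, although it is not a basis. Active and passive moves then have the same form. No pivot partner needs separate treatment, and the linear algebra is detached from the selection rule.

We write $\mathbf z\gneq\mathbf 0$ if $\mathbf z\ge\mathbf 0$ and $\mathbf z\ne\mathbf 0$. The index $i\in\{1,\dots,n\}$ stands for the pair $(u_i,v_i)$. A basis $B$ of $(-M,\ I)$ is *complementary* if it contains one column from each pair, and $N$ denotes the remaining columns. The $i$th columns of $B$ and $N$ belong to pair $i$. The short tableau is $T=B^{-1}N=(\bar m_{ij})$, and $\bar{\mathbf q}=B^{-1}\mathbf q$. No assumption on the rank of $M$ is made.

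Sections 2 and 3 introduce the matrices and the rules. Section 4 proves finiteness and examines the update order. Section 5 gives the EP form.

## 2 Sufficient matrices and complementary tableaux

**Definition 2.1** [4] *The matrix $M$ is column sufficient if there is no $\mathbf z$ with $-\mathbf z\circ M\mathbf z\gneq\mathbf 0$. It is row sufficient if $M^T$ is column sufficient, and sufficient if it has both properties.*

Fix a complementary basis. For $\boldsymbol\lambda\in\mathbb R^n$ put $\mathbf y^T=\boldsymbol\lambda^TB^{-1}$ and $\mathbf x=-M^T\mathbf y$. Combining the tableau rows with multipliers $\boldsymbol\lambda$ gives the equation

$$\mathbf x^T\mathbf u+\mathbf y^T\mathbf v=\mathbf q^T\mathbf y=\boldsymbol\lambda^T\bar{\mathbf q}. \tag{2}$$

In (2), the basic variable of pair $i$ has coefficient $\lambda_i$, and the nonbasic one has coefficient $(T^T\boldsymbol\lambda)_i$.

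The next lemma is well known [4, 11]. We need it only to see that the algorithm is well defined.

**Lemma 2.1** *Let $M$ be row sufficient. In every complementary tableau, (a) $\bar m_{kk}\le0$, and (b) if $\bar m_{kk}=0$ and $\bar m_{kl}<0$, then $\bar m_{lk}>0$.*

**Proof.** We have $\boldsymbol\lambda\circ T^T\boldsymbol\lambda=\mathbf x\circ\mathbf y=-\mathbf y\circ M^T\mathbf y$, so this vector is never $\gneq\mathbf 0$. Taking $\boldsymbol\lambda=\mathbf e_k$ gives (a). For (b), take $\boldsymbol\lambda=\mathbf e_l-\theta\mathbf e_k$ with $\theta=(1+|\bar m_{ll}|)/|\bar m_{kl}|$. Entry $l$ is $\bar m_{ll}-\theta\bar m_{kl}>0$, entry $k$ is $-\theta\bar m_{lk}$, and all other entries vanish. Hence $\bar m_{lk}>0$. ■

## 3 Symmetric s-monotone rules

A symmetric rule gives $u_i$ and $v_i$ the same value, so we keep one value $s(i)$ per pair. A *move* is the selection of one index from a set of *candidates*. Let $p_t$ be the index selected at move $t$, and let $\mathbf s_t\in\mathbb N^n$ be the preference vector in force at that move. The rule selects a candidate with the largest value in $\mathbf s_t$, breaking ties arbitrarily. It then updates $\mathbf s_t$ to $\mathbf s_{t+1}$.

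**Definition 3.1** [8, Definitions 3.3 and 3.4] *The rule is **s**-monotone if the following hold.*

1. *$\mathbf s_{t+1}\ge\mathbf s_t$, and the two vectors differ at most in coordinate $p_t$.*
2. *Let $p_1,p_2,\dots$ be an infinite sequence, and let $\mathcal I^*$ be the set of indices occurring in it infinitely often. There are arbitrarily late consecutive moves $r<t$ of some index $l\in\mathcal I^*$ such that*
   - *(a) $s_r(i)>s_r(l)$ for all $i\in\mathcal I^*\setminus\{l\}$;*
   - *(b) $s_t(i)>s_t(l)$ for all $i\in\mathcal I^*$ that move strictly between $r$ and $t$.*

The wording in [8] says that $l$ "occurs again" at $t$, without stating explicitly that $p_r=l$. The proof there applies the condition to two consecutive moves of $l$, as we do. Remark 4.1 shows that this reading is necessary.

The three standard rules satisfy the definition. In each case (a) and (b) are immediate for the stated choice of $r$.

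- *Minimal index:* $s_t(i)=n-i$. Let $r$ be any move of $\max\mathcal I^*$.
- *LIFO:* $s_t(i)$ is the time of the last move of $i$ before $t$, or $0$ if there is none. Fix a late time $j$, and let $r$ be the first time by which every index of $\mathcal I^*$ has moved since $j$.
- *MOSV:* $s_t(i)$ is the number of moves of $i$ before $t$. Fix a large $c$, and let $r$ be the move at which the last index of $\mathcal I^*$ reaches the count $c$.

## 4 The criss-cross method

Start from any complementary basis, for example that of $\mathbf v$, and repeat the following iteration.

> 1. If $\bar{\mathbf q}\ge\mathbf 0$, stop: the basic solution solves (1).
> 2. *Active move.* Select $k$ from the candidates $\{i:\bar q_i<0\}$, and update $\mathbf s$ for $k$.
> 3. If $\bar m_{kk}<0$, make the *diagonal pivot* on $(k,k)$ and return to step 1.
> 4. If $\mathcal K=\{i:\bar m_{ki}<0\}$ is empty, stop: (1) is infeasible.
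> 5. *Passive move.* Select $l$ from the candidates $\mathcal K$, and update $\mathbf s$ for $l$.
> 6. Make the *exchange pivot* on $(k,l)$ and $(l,k)$, and return to step 1.

Figure 1: The criss-cross algorithm with active-first updates.

Let $M$ be sufficient. By Lemma 2.1, $\bar m_{kk}=0$ in steps 4–6, and the pivot block in step 6 has determinant $-\bar m_{kl}\bar m_{lk}\neq0$. Thus each completed iteration yields a complementary basis, by swapping the basic and nonbasic variables of exactly the pairs that moved.

In step 4, the vectors $\mathbf x,\mathbf y$ belonging to $\boldsymbol\lambda=\mathbf e_k$ are nonnegative and complementary, and $\mathbf q^T\mathbf y<0$. So (2) proves infeasibility. After scaling, these vectors solve the dual LCP [10]:

$$\mathbf x+M^T\mathbf y=\mathbf 0,\qquad \mathbf q^T\mathbf y=-1,\qquad \mathbf x\circ\mathbf y=\mathbf 0,\qquad \mathbf x,\mathbf y\ge\mathbf 0. \tag{3}$$

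Since $k\notin\mathcal K$, the update in step 2 does not affect the selection in step 5. We could therefore make both updates after both selections, as in [8, Figure 9].

### 4.1 Auxiliary lemmas

The selection rule plays no part in this subsection: any candidate may be selected at any move. Define

$$\mathcal X_1=\{i: u_i\text{ is initially basic}\},\qquad \mathcal X_{t+1}=\mathcal X_t\,\triangle\,\{p_t\}.$$

At an active move, $\mathcal X_t$ is the set of $i$ with $u_i$ basic. At a passive move it differs from that set exactly in the active index $k$.

Let $\mathbf c^t$ be the vector that the algorithm scans at move $t$:

- at an active move, $\mathbf c^t=\bar{\mathbf q}$;
- at a passive move, $\mathbf c^t$ is row $k$ of $T$, with the entry $\bar m_{kk}=0$ replaced by $1$.

In both cases *the candidates are the indices $i$ with $c^t_i<0$.* Write $\mathbf c^t=\mathbf a^t+\mathbf b^t$, where $\mathbf a^t$ vanishes outside $\mathcal X_t$ and $\mathbf b^t$ vanishes on $\mathcal X_t$. In particular, $\mathbf a^t\circ\mathbf b^t=\mathbf 0$.

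**Lemma 4.1** *At an active move, $\mathbf b^t=M\mathbf a^t+\mathbf q$. At a passive move, $\mathbf b^t=-M^T\mathbf a^t$ and $\mathbf q^T\mathbf a^t<0$.*

**Proof.** At an active move, $(\mathbf a^t,\mathbf b^t)$ is the basic solution $(\mathbf u,\mathbf v)$.

At a passive move, take (2) with $\boldsymbol\lambda=\mathbf e_k$. In a pair $i\ne k$, the nonbasic variable has coefficient $c_i^t$ and the basic one has coefficient $0$. In pair $k$ the roles are reversed, because $\bar m_{kk}=0$, and membership of $k$ in $\mathcal X_t$ is reversed as well. So for every $i$, the coefficient $c^t_i$ belongs to $v_i$ if $i\in\mathcal X_t$ and to $u_i$ otherwise. That is, $\mathbf y=\mathbf a^t$ and $\mathbf x=\mathbf b^t$. Finally, $\mathbf q^T\mathbf y=\bar q_k<0$. ■

**Lemma 4.2** *Let $M$ be sufficient, and let $r<t$ be consecutive moves of an index $l$. Then some index that moves strictly between $r$ and $t$ is a candidate at $r$ or at $t$.*

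**Proof.** Suppose not, and put

$$\mathbf h=\mathbf a^r\circ\mathbf b^t+\mathbf a^t\circ\mathbf b^r. \tag{4}$$

Then $h_i=c^r_ic^t_i$ for $i\in\mathcal X_r\triangle\mathcal X_t$, and $h_i=0$ otherwise. The index $l$ lies in $\mathcal X_r\triangle\mathcal X_t$ and is a candidate at both moves, so $h_l>0$. Every other $i\in\mathcal X_r\triangle\mathcal X_t$ moves strictly between $r$ and $t$, so $c_i^r,c_i^t\ge0$. Hence $\mathbf h\gneq\mathbf 0$.

Now apply Lemma 4.1.

- If both moves are active, then $\mathbf z=\mathbf a^r-\mathbf a^t$ satisfies $-\mathbf z\circ M\mathbf z=-\mathbf z\circ(\mathbf b^r-\mathbf b^t)=\mathbf h$. This contradicts column sufficiency.
- If both are passive, then $\mathbf z=\mathbf a^r+\mathbf a^t$ satisfies $-\mathbf z\circ M^T\mathbf z=\mathbf z\circ(\mathbf b^r+\mathbf b^t)=\mathbf h$. This contradicts row sufficiency.
- Otherwise, since (4) is symmetric in $r$ and $t$, we may take $r$ active and $t$ passive. Then
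$$\textstyle\sum_i h_i=-(\mathbf a^r)^TM^T\mathbf a^t+(\mathbf a^t)^T(M\mathbf a^r+\mathbf q)=\mathbf q^T\mathbf a^t<0,$$
which contradicts $\mathbf h\gneq\mathbf 0$. ■

### 4.2 Finiteness

**Theorem 1** *Let $M$ be sufficient. With any symmetric **s**-monotone rule, the active-first criss-cross algorithm of Figure 1 stops after finitely many iterations, with a solution of (1) or of (3).*

**Proof.** In an infinite run, take $l,r,t$ from Definition 3.1, so late that only indices of $\mathcal I^*$ move after $r$. An index that moves strictly between $r$ and $t$ has a larger value than $l$ in both $\mathbf s_r$ and $\mathbf s_t$. Since $l$ was selected both times, that index is a candidate at neither move. This contradicts Lemma 4.2. ■

This completes the proof of the main result.

### 4.3 The order of the updates

The *passive-first* algorithm of [8, Figure 2] makes the same two selections, but then updates $\mathbf s$ for $l$ before $k$. It need not be finite.

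**Example 4.1** Let

$$M=\begin{pmatrix}0&1&1\\-1&0&1\\-1&-1&0\end{pmatrix},\qquad \mathbf q=\begin{pmatrix}-1\\1\\3\end{pmatrix}.$$

As $M$ is skew-symmetric, the entries of $\mathbf z\circ M\mathbf z$ and of $\mathbf z\circ M^T\mathbf z$ sum to zero. So $M$ is sufficient. The table shows three complementary bases, each solved for its basic variables, so that the displayed coefficients are $-\bar m_{ij}$.

| | I | II | III |
|---|---|---|---|
| pair 1 | $v_1=-1+u_2+u_3$ | $u_1=3-u_2-v_3$ | $v_1=1+v_2-v_3$ |
| pair 2 | $v_2=1-u_1+u_3$ | $v_2=-1+v_1+v_3$ | $u_2=3-u_1-v_3$ |
| pair 3 | $v_3=3-u_1-u_2$ | $u_3=1+v_1-u_2$ | $u_3=-1+u_1+v_2$ |
| only active candidate | $1$ | $2$ | $3$ |
| passive candidates | $2,3$ | $1,3$ | $1,2$ |
| passive choice | $3$ | $1$ | $2$ |
| next basis | II | III | I |

Run passive-first LIFO from basis I with $\mathbf s=\mathbf 0$, and break the initial tie in favour of $3$. After each iteration the active index has the largest value. It is a passive candidate in the next iteration, so it is selected. These are the choices in the table, and the algorithm cycles through I, II, III forever.

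With active-first LIFO, index $3$ is selected at II instead. This gives the solution $\mathbf u=(1,1,0)$, $\mathbf v=(0,0,1)$.

The convention in [8] that $M$ has rank $n$ does not prevent cycling. Take the skew-symmetric $4\times4$ matrix with ones above the diagonal, whose determinant is $1$, and $\mathbf q=(-1,1,3,5)^T$. Then $v_4$ equals $5,1,3$ at the three bases, $s(4)$ stays $0$, and the same cycle occurs.

The example locates the gap. Lemmas 4.2 and 4.3 of [8] assume that every index moved since the earlier of two bases outranks $l$ at the later one. This can fail for the passive partner of $l$. In the example, index $1$ moves at I and at II, and its partner $3$ ranks below it at II.

When that assumption does hold, our lemma gives finiteness regardless of the update order.

**Proposition 4.1** *Let $M$ be sufficient. Suppose that both selections of each iteration use the vector $\mathbf s$ present at its start, and let $\mathbf s$ be updated in any manner. There are no consecutive moves of an index $l$, in iterations $\rho<\tau$, such that*

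- *(a) at the start of $\rho$, every other index moved in iterations $\rho,\dots,\tau$ has a larger value than $l$;*
- *(b) at the start of $\tau$, every other index moved in iterations $\rho,\dots,\tau-1$ has a larger value than $l$.*

*Hence the algorithm is finite under any rule that would produce such moves in every infinite run.*

**Proof.** Number the moves in their order of selection, and let $i$ be the index given by Lemma 4.2. By (a), it is not a candidate at the first move of $l$, so it is a candidate at the second. By (b), it does not move in iterations $\rho,\dots,\tau-1$. So $i$ is active and $l$ is passive in iteration $\tau$. But then $\bar m_{ii}=0$, and $i$ is not a candidate at that passive move. ■

For the minimal index and MOSV rules the two updates commute, so Theorem 1 applies directly to both orders.

**Remark 4.1** The requirement $p_r=l$ in Definition 3.1 is needed even for the active-first order. Start with $\mathbf s_1=(1,2,3)$. At odd-numbered moves raise the selected index above all others, and at even-numbered moves change nothing. The values remain distinct. For every even $r$, the lowest-valued index of $\mathcal I^*$ remains the lowest until its first move $t>r$. So conditions 1, 2(a) and 2(b) hold if $p_r=l$ is not required. Yet under this rule Figure 1 follows the cycle of Example 4.1.

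## 5 The EP form of the algorithm

For an arbitrary matrix, add two tests to Figure 1.

- **Sign test.** Stop if $\bar m_{kk}>0$ after step 2, or if $\bar m_{lk}\le0$ after step 5.
- **Return test.** For each index, store the type and the vectors $\mathbf a,\mathbf b$ of its latest move. When the index moves again, compute $\mathbf h$ from (4), and stop if $\mathbf h\gneq\mathbf 0$.

The second test stores $O(n^2)$ numbers.

**Theorem 2** *Let $M$ and $\mathbf q$ be rational. With any symmetric **s**-monotone rule, the active-first algorithm with these two tests is finite. It returns a solution of (1), a solution of (3), or a vector showing that $M$ is not sufficient. The output has size polynomial in that of $M$ and $\mathbf q$.*

**Proof.** If the sign test stops the algorithm, the vector $\mathbf y$ in the proof of Lemma 2.1 violates row sufficiency. Until then, all pivots are well defined and Lemma 4.1 holds.

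Suppose that the return test stops the algorithm. The third case in the proof of Lemma 4.2 is impossible for every matrix. So one of the first two cases applies, and its vector $\mathbf z$ is a certificate.

In an infinite run, the moves $r,t$ in the proof of Theorem 1 would give $\mathbf h\gneq\mathbf 0$, by the first paragraph of the proof of Lemma 4.2. That paragraph does not use sufficiency, so the return test would stop the run.

Each output coordinate is obtained by a bounded number of arithmetic operations from entries of $B^{-1}$, $T$ and $\bar{\mathbf q}$ for at most two bases. Cramer's rule gives the size bound. ■

**Remark 5.1** The variant in [8, Section 5] applies the return test only when both moves are active. In exchange, it checks at each exchange pivot that $\operatorname{sign}\bar m_{ik}=-\operatorname{sign}\bar m_{ki}$ for all $i$. With active-first updates this variant is finite too. It suffices to exclude $\mathbf h\gneq\mathbf 0$ for two passive moves $r,t$ that pass this check.

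At move $r$, solve $\mathbf v=M\mathbf u$ with the nonbasic variable of pair $k$ equal to $1$ and the other nonbasic variables equal to $0$. The basic variable of pair $i$ is then $-\bar m_{ik}$, so $(\mathbf u,\mathbf v)$ has the sign pattern of $(\mathbf a^r,\mathbf b^r)$. Thus $\mathbf h\gneq\mathbf 0$ would give $\mathbf u^T\mathbf b^t+(\mathbf a^t)^T\mathbf v>0$. But this sum equals $-\mathbf u^TM^T\mathbf a^t+(\mathbf a^t)^TM\mathbf u=0$.

## 6 Summary

Once an exchange pivot is read as two moves in their order of selection, every move carries a complementary primal or dual vector whose negative entries mark its candidates. One product of two such vectors proves the finiteness of the active-first criss-cross method for sufficient matrices under all symmetric **s**-monotone rules. For general rational matrices, the same product supplies a certificate of non-sufficiency. With passive-first updates the minimal index and MOSV rules are still finite, but LIFO can cycle.
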